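# Approximation Ratio of Smoothing Projection Neural Networks for Sparse Regression with Cardinality Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing projection neural network of Li and Bian, followed by its correction step, returns a local minimizer of a convex loss plus a cardinality penalty. In this paper, we ask how far this point can be from globally optimal. Let $\kappa$ be the restricted condition number of the loss. If the smoothing parameter starts large enough, then from every initial point the returned value is at most $1.53\sqrt{1+\kappa}+\varepsilon$ times the global minimum. With the minimax concave penalty as smoothing function and a suitable final parameter, the worst-case ratio in the limit of slow smoothing is exactly $(1+\sqrt\kappa)/2$. No algorithm that evaluates the loss and its gradient at subexponentially many feasible points has a smaller ratio, and the original smoothing function has a strictly larger one for every $\kappa$. Finally, we extend the upper bounds to variables of both signs when the loss is strongly convex and smooth.

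## 1. Introduction

Compressed sensing, variable selection and image restoration all look for a vector that fits the data with few nonzero entries. A standard model is

$$
\min\ F(x):=f(x)+\lambda\|x\|_0\qquad\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n:0\le x\le v\},\tag{1}
$$

where $f\ge0$ is a smooth convex loss, $\lambda>0$, $v\in\mathbb R^n_+\setminus\{0\}$, and $\|x\|_0$ counts the nonzero entries. Problems of this kind are NP-hard [2]. We write $F^*$ for the optimal value of (1).

Li and Bian [1] replaced $\|x\|_0$ by a smoothing function $\Theta(x,\mu)$ and introduced the projection neural network

$$
\dot x=\gamma\Big[-x+P_{\mathcal X}\big(x-\nabla f(x)-\lambda\nabla_x\Theta(x,\mu(t))\big)\Big],\qquad
\mu(t)=\frac12\Big(\frac{\alpha_0}{(t+1)^\beta}+\mu^*\Big),\tag{2}
$$

with $x(0)\in\mathcal X$ and positive parameters $\gamma,\alpha_0,\beta,\mu^*$. They showed that a correction step turns each accumulation point into a local minimizer of (1). A network for nonsmooth losses is studied in [3].

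Local minimality says little about the value of $F$, since the origin is a local minimizer of every instance. The compressed sensing experiment in [1] does not test the nonconvex part of the dynamics either. There $\mu(t)>160$ during the whole run while the entries are at most $5$, so only the linear piece of $\Theta$ is used. This leads to the question of this paper: *how large can $F(x^*)/F^*$ be at the point $x^*$ that the network selects?*

Network (2) is a continuous form of the graduated non-convexity method of Blake and Zisserman [4]. The global guarantees we know for such methods keep the iterates where the smoothed problem behaves like a convex one [5, 6]. The closest is that of Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten [5], who recover the sparsest solution of a linear system by trapping the iterates in a sublevel set. Our first stage borrows this idea. Similarly, the guarantees in [7, 8, 9] for the minimax concave penalty (MCP) require its concavity to stay below the restricted curvature of the loss. Network (2) passes this point, and its state may then jump or follow saddle points.

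Two members of the MCP family are known to be related to (1): the convex perspective relaxation [11] and the exact nonconvex penalty CEL0 [10]. Among iterative algorithms, that of Axiotis and Sviridenko [12] matches the loss of a sparse vector using $O(\kappa)$ times as many nonzero entries. This gives ratio $O(\kappa)$ for the unconstrained form of (1). Lin, Mirrokni and Woodruff [13] showed, under a small-set expansion hypothesis, that the exponent of $\kappa$ cannot be lowered when the loss has to be matched. Ratios depending on the rank are given in [14] for sparse ridge regression. To our knowledge, no approximation ratio has been published for a smoothing neural network applied to (1).

Our contributions are the following.

- The network of [1] approximates (1) within $O(\sqrt\kappa)$ from every initial point. Curvature is needed only along sparse directions, so underdetermined problems are covered. No lower bound on the nonzero entries of a minimizer is assumed.
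- With MCP as smoothing function and the CEL0 value as final parameter, the worst-case ratio as $\alpha_0\to\infty$ is exactly $(1+\sqrt\kappa)/2$.
- This ratio, including its constant, cannot be improved with subexponentially many evaluations of $f$ and $\nabla f$ on $\mathcal X$.
- The worst-case ratio of the smoothing function of [1], which is preferred to CEL0 in [1, Remark 2], is larger by a factor of at least $\sqrt{9/8}$, whatever the final parameter.

The main step is a differential inequality that limits the growth of the smoothed objective after convexity is lost. It holds at saddle points and through jumps.

Section 2 collects the assumption and some tools, and Section 3 studies the two smoothing functions. Section 4 proves the approximation ratios. Section 5 treats variables of both signs, and Section 6 gives the lower bounds. Auxiliary proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones and $t_+=\max\{t,0\}$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Put $\bar v=\max_iv_i$, $\underline v=\min\{v_i:v_i>0\}$, $L_f=\max_{\mathcal X}\|\nabla f\|_\infty$ and $\mu_\infty=\mu^*/2$.

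## 2. Preliminaries

Let $B_x(h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle$ and $s=\lceil F^*/\lambda\rceil$. The following assumption is in force through Section 4.

**Assumption 1.** The function $f:\mathbb R^n\to[0,\infty)$ is convex with locally Lipschitz gradient, and $F^*>0$. There are $0<m\le L$ and an integer $k\ge40\kappa s$, where $\kappa=L/m$, such that

$$
\frac m2\|h\|^2\le B_x(h)\le\frac L2\|h\|^2\qquad\text{for all }x,h\in\mathbb R^n\text{ with }\|h\|_0\le k.\tag{3}
$$

If $f$ is $m$-strongly convex with $L$-Lipschitz gradient, then (3) holds for every $k$, and there is no restriction on $s$. If $f(x)=\|Ax-b\|^2$ and $A$ has restricted isometry constant $\delta_k$, one can take $\kappa=(1+\delta_k)/(1-\delta_k)$ in (3). The condition $F^*>0$ is harmless, since adding a constant to $f$ does not change (2).

**Definition 1.** Let $\bar x$ be an accumulation point of the solution of (2). Any minimizer of $f$ on $\{x\in\mathcal X:x_i=0\text{ whenever }\bar x_i<\mu_\infty\}$ is called an *output* of the network.

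The correction network of [1, Section 4.3] converges to such a point.

**Proposition 1** [15, Theorems 2 and 4]. *Let $x\in[0,q]^n$, and let $S$ be a uniformly random set of $j$ indices. For $t>0$,*
$$
\Pr\Big(\sum_{i\in S}x_i-\frac jn\sum_{i=1}^nx_i\ge t\Big)\le\exp\Big(-\frac{2t^2}{jq^2}\Big).
$$

The next result carries (3) over to dense directions by Maurey's sampling argument [16]. For quadratic forms it is a version of Oliveira's transfer principle [17].

**Proposition 2.** *If $h=h'+h''$ and $\|h'\|_0\le k-j$ for an integer $j\ge1$, then*
$$
B_x(h)\ge\frac m2\|h\|^2-\frac{2L}{j}\|h''\|_1^2 .
$$

*Proof.* See Appendix A.

## 3. Two smoothing functions of $\|x\|_0$

For $a\in\{0,1/3\}$, define

$$
\Theta(x,\mu)=\sum_{i=1}^n\phi(x_i/\mu),\qquad
\phi(u)=c\int_0^u\min\{1-a,(1-p)_+\}\,dp,\qquad c=\frac2{1-a^2}.
$$

The function $\phi$ is linear on $[0,a]$, equals $1-\frac c2(1-u)^2$ on $[a,1]$, and equals $1$ afterwards. The choice $a=1/3$, $c=9/4$ is the smoothing function of [1]. The choice $a=0$, $c=2$ is MCP.

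In both cases $\phi$ is concave and nondecreasing, $\phi'$ is $c$-Lipschitz, and for $u\ge0$,

$$
\min\{u,1\}\le\phi(u)\le1,\qquad 0\le u\phi'(u)\le\phi(u),\qquad \phi'(u)\ge1\ \text{ if }u\le\tfrac12.\tag{4}
$$

For $z>0$, put $e_z(u)=\phi(u)+\frac{z}{2c}\phi'(u)^2$ and

$$
\rho(z)=\begin{cases}\dfrac1{1+z}&\text{if }a=\frac13\text{ and }z\le\frac13,\\[2ex]
\dfrac{c/2}{1+\sqrt{1-c(1-z)/2}}&\text{otherwise,}\end{cases}
\qquad
Q(z)=\exp\int_z^\infty\frac{\rho(\zeta)}{2\zeta}\,d\zeta .
$$

The function $\rho$ is continuous and $0<\rho\le1$. In Section 4, $z$ measures the concavity of the penalty relative to $L$, and $\rho$ bounds the growth rate of the smoothed objective.

**Proposition 3.** *For all $u\ge0$ and $z>0$, the following hold.*

*(i) $e_z(u)\ge\frac12\min\{1,z\}$.*

*(ii) $u\phi'(u)\le\rho(z)e_z(u)$.*

*(iii) $Q(z)=1+z^{-1/2}$ if $a=0$, and $Q(z)\le1.53\sqrt{1+1/z}$ if $a=1/3$.*

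*Proof.* See Appendix B.

## 4. Global analysis of the neural network

Fix $\varepsilon\in(0,1/10]$. For $x\in\mathcal X$ and $\mu>0$, we write

$$
E=f(x)+\lambda\Theta(x,\mu),\qquad u=x/\mu,\qquad w=\lambda\nabla_x\Theta(x,\mu)\ge0,\qquad G=\nabla f(x)+w,
$$
$$
\Gamma=\max_{y\in\mathcal X}\langle G,x-y\rangle,\qquad D=\langle G,x-P_{\mathcal X}(x-G)\rangle,\qquad
\nu=\frac{c\lambda}{\mu^2},\qquad z=(1-\varepsilon)^2\frac\nu L .
$$

Here $\Gamma\ge0$ measures the failure of stationarity, and $\nu$ is the Lipschitz constant of $w$ in $x$. Note that $E\le F(x)$. Along (2), these quantities are functions of $t$, and $\nu(t)$ increases to $\nu_\infty=c\lambda/\mu_\infty^2$. The smoothing rate is

$$
r(t):=-\dot\mu(t)/\mu(t)\in\big(0,\ \beta/(t+1)\big].
$$

### 4.1. Basic dynamic properties

Network (2) has a unique global solution, which is Lipschitz and stays in $\mathcal X$. This is [1, Theorem 1], whose proof also covers $a=0$ because the vector field is still locally Lipschitz.

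**Lemma 1.** *(i) Along (2), $\dot E=-\gamma D+r\langle w,x\rangle$, where $D\ge0$ and $0\le\langle w,x\rangle\le\lambda n$.*

*(ii) If $\Gamma\ge\eta>0$, then $D\ge\frac\eta2\min\{1,\eta/\|v\|^2\}$.*

*(iii) $\Gamma(\bar x,\mu_\infty)=0$ for every accumulation point $\bar x$.*

*Proof.* See Appendix C.

### 4.2. Properties of nearly stationary points

By Lemma 1, $E$ can grow only through the term $r\langle w,x\rangle$. The next lemma bounds this term at every level of concavity. At a nearly stationary point, the force of the penalty on a positive entry is balanced by the gradient of the loss. A nonnegative smooth loss can supply a large gradient only where its own value is large.

Let $T=\{i:G_i\le\varepsilon w_i\}$. Bounding the size of such a set by restricted smoothness is a standard device, see [18].

**Lemma 2.** *If $E<\frac12k\lambda\min\{1,z\}$, then*

$$
|T|\le\frac{2E}{\lambda\min\{1,z\}}<k\qquad\text{and}\qquad\langle w,x\rangle\le\rho(z)E+\frac\Gamma\varepsilon .
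$$

*Proof.* See Appendix D.

While $\nu\le m$, the value $E$ can be compared with $F^*$ directly, although the smoothed problem need not be convex.

**Lemma 3.** *Let $\nu\le m$.*

*(i) $E\le F^*+\Gamma+\frac\nu2\|v\|^2$.*

*(ii) If $E\le2F^*$, then $E\le\frac32F^*+\Gamma$.*

*(iii) If $E\le2F^*$ and $\nu\ge m/2$, then $E\le F^*+\Gamma+\Gamma^2/(4\varepsilon^2F^*)$.*

*Proof.* See Appendix E.

### 4.3. Approximation ratio of the corrected point

When $\nu_\infty\ge m$, define

$$
\Lambda=1+\log\frac{\nu_\infty}m,\qquad
\eta=\frac{\varepsilon^2F^*}\Lambda,\qquad
d=\frac\eta2\min\Big\{1,\frac\eta{\|v\|^2}\Big\},\qquad
M=\max_{\mathcal X}f+\lambda n,
$$
$$
\Delta=\frac{2M}{\gamma d},\qquad t_1=(1+4\beta)\Delta,\qquad
\nu_1=\min\Big\{\frac m2,\frac{F^*}{\|v\|^2}\Big\},\qquad
\bar\alpha=2\sqrt{\frac{c\lambda}{\nu_1}}\,(1+t_1)^\beta .\tag{5}
$$

**Theorem 1.** *Let Assumption 1 hold and let $\gamma,\beta>0$. Define $R$ as follows.*

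*(i) If $\mu_\infty\le\min\{\bar v,\lambda/L_f\}$, let $R=1.53\sqrt{1+\kappa}$ for $a=1/3$, and $R=1+\sqrt\kappa$ for $a=0$.*

*(ii) If $a=0$ and $\mu_\infty=\sqrt{2\lambda/L}\le\underline v$, let $R=(1+\sqrt\kappa)/2$.*

*In either case, for every $\alpha_0\ge\bar\alpha$ and every initial point in $\mathcal X$, every output $x^*$ of (2) satisfies*
$$
F(x^*)\le(1+5\varepsilon)\,R\,F^* .
$$

Case (i) contains every $\mu^*$ allowed by [1, Assumption 1], so it applies to the network of [1] without modification.

*Proof.* We have $\nu_\infty\ge m$ in both cases. In case (ii), $\nu_\infty=L$. In case (i), inequality (3) along a longest edge of $\mathcal X$ gives $m\bar v\le2L_f$, so $\nu_\infty\ge2L_f/\bar v\ge m$.

For $t\ge t_0:=\beta\Delta$, we have $r\langle w,x\rangle\le M/\Delta=\gamma d/2$. By Lemma 1,

$$
t\ge t_0,\quad\Gamma(t)\ge\eta\quad\Longrightarrow\quad\dot E(t)\le-M/\Delta .\tag{6}
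$$

Since $0\le E\le M$, every subinterval of $[t_0,\infty)$ longer than $\Delta$ contains a time with $\Gamma<\eta$. Also, $\Gamma<\eta$ whenever $t\ge t_0$ and $\dot E\ge0$.

Because $\alpha_0\ge\bar\alpha$, we have $\nu<\nu_1$ on $[0,t_1]$. Define $t_3>t_2>t_1$ by $\nu(t_2)=m/2$ and $\nu(t_3)=(1-\varepsilon)m$. Then

$$
\frac14<\frac12\log1.8\le\int_{t_2}^{t_3}r\,dt\le\frac{\beta(t_3-t_2)}{t_1},
$$

so $t_3-t_2>\Delta$.

*Step 1: $E<2F^*$ on $[t_1,t_3]$.* Choose $t'\in[t_0,t_1]$ with $\Gamma(t')<\eta$. Lemma 3(i) gives $E(t')\le\frac32F^*+\eta<2F^*$. At a first time in $(t',t_3]$ with $E=2F^*$, we would have $\dot E\ge0$ and hence $\Gamma<\eta$. This contradicts Lemma 3(ii).

*Step 2: $E(t_3)<(1+\varepsilon)F^*$.* At every time in $[t_2,t_3]$ with $\Gamma<\eta$, Lemma 3(iii) gives

$$
E\le\big(1+\tfrac54\varepsilon^2\big)F^*<(1+\varepsilon)F^* .
$$

Such a time exists. By the argument of Step 1, $E$ cannot reach $(1+\varepsilon)F^*$ between this time and $t_3$.

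*Step 3: the nonconvex stage.* Put $z_3=z(t_3)=(1-\varepsilon)^3/\kappa$. The hypothesis of Lemma 2 holds at $t_3$. Let $[t_3,t_4)$ be the maximal interval on which it holds. On this interval,

$$
\dot E\le r\,\big(\rho(z)E+\eta/\varepsilon\big).\tag{7}
$$

This follows from (6) if $\Gamma\ge\eta$, and from Lemmas 1 and 2 otherwise. Since $\dot z=2rz$ and $Q$ is decreasing, (7) gives

$$
\frac d{dt}\big[Q(z)E\big]=Q(z)\big(\dot E-r\rho(z)E\big)\le Q(z_3)\,r\,\frac\eta\varepsilon .
$$

We have $\int_{t_3}^\infty r\,dt=\frac12\log(\nu_\infty/\nu(t_3))\le\Lambda$. Integrating and using Step 2, we obtain

$$
E(t)\le(1+2\varepsilon)\frac{Q(z_3)}{Q(z(t))}F^* .\tag{8}
$$

By $\rho\le1$ and Proposition 3(iii), the quotient in (8) is at most $\min\{\sqrt{z/z_3},\,3/z_3\}\le3\min\{1,z\}/z_3$. Therefore

$$
E\le5\kappa F^*\min\{1,z\}\le\tfrac18k\lambda\min\{1,z\}.\tag{9}
$$

By continuity, $t_4=\infty$.

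In case (i) we use $Q(z(t))\ge1$. In case (ii) we have $z(t)\le1$, so $Q(z(t))\ge2$. Since $(1+2\varepsilon)(1-\varepsilon)^{-3/2}\le1+5\varepsilon$, Proposition 3(iii) and (8) yield

$$
E(t)\le(1+5\varepsilon)RF^*\qquad\text{for all }t\ge t_3 .\tag{10}
$$

*Step 4: the correction.* Let $\bar x$ be the accumulation point defining $x^*$. We now evaluate all quantities at $(\bar x,\mu_\infty)$, where (9) and (10) still hold. Let $J=\{i:0<\bar x_i<\mu_\infty\}$ and $\hat x=\bar x-\bar x_J$. By Definition 1, $F(x^*)\le F(\hat x)$. It suffices to prove $F(\hat x)\le E$, that is,

$$
f(\hat x)-f(\bar x)\le\lambda\sum_{i\in J}\phi(u_i).\tag{11}
$$

In case (i), the left side is at most $L_f\mu_\infty\sum_Ju_i\le\lambda\sum_Ju_i$, and (4) applies.

In case (ii), $0<\bar x_i<v_i$ for $i\in J$, so $G_i=0$ by Lemma 1(iii). Thus $J\subseteq T$, and $|J|<k$ by (9) and Lemma 2. From (3) and $L\mu_\infty^2=2\lambda$, we get

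$$
f(\hat x)-f(\bar x)\le\sum_{i\in J}\Big(w_i\bar x_i+\frac L2\bar x_i^2\Big)=\lambda\sum_{i\in J}\big(2u_i(1-u_i)+u_i^2\big),
$$

which is (11). ∎

**Remark 1.** Some lower bound on $\alpha_0$ is necessary. If $\mu(0)\le\lambda/L_f$, the origin is an equilibrium of (2), and $F(0)/F^*$ is unbounded even for $\kappa=1$.

**Remark 2.** In case (ii), a good point is available in finite time. If $t+1\ge(\alpha_0/(\varepsilon\mu_\infty))^{1/\beta}$, then $\mu(t)\le(1+\varepsilon/2)\mu_\infty$ and $t\ge t_3$. Concavity of $\phi$ gives $E(x(t),\mu_\infty)\le(1+\varepsilon/2)E(t)$.

The function $E(\cdot,\mu_\infty)$ is concave in each coordinate on $[0,\mu_\infty]$. Move each entry of $x(t)$ in this interval, in turn, to the better endpoint. By (10), the resulting point has $F\le(1+\varepsilon/2)(1+5\varepsilon)RF^*$. For $\gamma=\beta=1$ and $\alpha_0=\bar\alpha$, the time needed is polynomial in $M$, $\|v\|$, $L$, $1/m$, $1/F^*$ and $1/\varepsilon$.

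## 5. Extension to variables of both signs

Consider the problem

$$
\min\ f(y)+\lambda\|y\|_0\qquad\text{s.t.}\quad-v^-\le y\le v^+,\tag{12}
$$

where $v^\pm\in\mathbb R^n_+$. Following [1, Section 5], we apply (2) in dimension $2n$, with $x=(x^+,x^-)$, $v=(v^+,v^-)$ and loss $f(x^+-x^-)$. The split problem has the same optimal value $F^*$, and passing from $x$ to $x^+-x^-$ does not increase the objective. However, the split loss violates (3), so a separate argument is needed.

**Theorem 2.** *Let $f\ge0$ be $m$-strongly convex with $L$-Lipschitz gradient, and let $F^*>0$. For all sufficiently large $\alpha_0$, both conclusions of Theorem 1 hold for the split problem, and hence for (12), with $\kappa=L/m$.*

*Proof.* For every pair of coordinates,

$$
G_i^++G_i^-=w_i^++w_i^- .\tag{13}
$$

If both members of a pair lie in $T$, then $w_i^+=w_i^-=0$. So $T_0=\{j\in T:w_j>0\}$ contains at most one member of each pair, and

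$$
(1-\varepsilon)^2\|w_T\|^2\le\|\nabla f(x^+-x^-)\|^2\le2Lf(x^+-x^-).
$$

As in Appendix D, this gives $\langle w,x\rangle\le\rho(z)E+\Gamma/\varepsilon$, now with no condition on $E$. Thus Step 3 remains valid. So does Step 4, since in case (ii) we have $J\subseteq T_0$ and therefore $\|(\bar x_J)^+-(\bar x_J)^-\|=\|\bar x_J\|$.

It remains to replace Steps 1 and 2. Let $\mu\ge\mu_\infty$, $\nu\le m$ and $E_*=\min_{\mathcal X}E(\cdot,\mu)\le F^*$. The minimum is attained at some $y\in\mathcal X$ with $y_i^+y_i^-=0$ for all $i$. With $h=y-x$, we have

$$
E-E_*\le\Gamma+\frac\nu2\|h\|^2-\frac m2\|h^+-h^-\|^2 .\tag{14}
$$

Suppose $E-E_*\le\lambda/2$, and let $p_i=\min\{x_i^+,x_i^-\}$. Subtracting $p_i$ from both members of the $i$th pair lowers $E$ by at least $\lambda\phi(p_i/\mu)$, so $p_i\le\mu/2$. By (4) and (13), $\Gamma\ge\lambda\|p\|_1/\mu$. Also $h_i^+h_i^-\le x_i^+x_i^-\le\bar vp_i$, so $\|h\|^2\le\|h^+-h^-\|^2+2\bar v\|p\|_1$. With $K=1+c\bar v/\mu_\infty$, inequality (14) gives

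$$
E-E_*\le\lambda/2\quad\Longrightarrow\quad E-E_*\le K\Gamma .\tag{15}
$$

Let $\ell=\min\{\lambda/4,\varepsilon F^*\}$. In (5), decrease $\eta$ and $\nu_1$ so that $K\eta\le\ell$ and $\nu_1\|v\|^2\le\lambda/2$, and recompute the other constants in dimension $2n$. At a time $t'\in[t_0,t_1]$ with $\Gamma<\eta$, (14) gives $E-E_*\le\lambda/2$, and then (15) gives $E-E_*<\ell$.

The function $E_*$ is continuous and nondecreasing in $t$. At a first time in $(t',t_3]$ with $E-E_*=\ell$, we would therefore have $\dot E\ge0$ and $\Gamma<\eta$, contrary to (15). Hence $E(t_3)<(1+\varepsilon)F^*$. ∎

## 6. Worst-case examples

In this section, $q=\sqrt\kappa$, $\lambda=1$ and $\mathcal X=[0,q]^n$. For a set $S$ of $\sigma n$ indices with $0<\sigma<1$, let

$$
\xi=\frac{\mathbf 1_S-\sigma\mathbf 1}{\sqrt{n\sigma(1-\sigma)}} .
$$

This is a unit vector orthogonal to $\mathbf 1$.

### 6.1. Lower bound for the network

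**Theorem 3.** *Let $\kappa\ge1$, $a\in\{0,1/3\}$ and $R'<\sqrt{c/2}\,(1+\sqrt\kappa)/2$. There is a least-squares instance satisfying Assumption 1 with $L=2$ and $m=2/\kappa$ that has the following property. For all $\gamma,\beta,\mu^*>0$, all sufficiently large $\alpha_0$ and every initial point with equal entries, the output satisfies $F(x^*)>R'F^*$.*

*Proof.* Choose $0<\delta<\sqrt{c/2}$ such that $\delta(1+q)/2>R'$ and $\sigma=\delta/(1+q)$ is rational. Choose $n$ with $\sigma n$ an integer, and let

$$
f(x)=\|x-\delta\mathbf 1\|^2-(1-\kappa^{-1})\langle\xi,x\rangle^2=\big\|\big(I-(1-q^{-1})\xi\xi^\top\big)(x-\delta\mathbf 1)\big\|^2 .
$$

For any value of $\sigma$, we have $\langle\xi,q\mathbf 1_S\rangle^2=nq^2\sigma(1-\sigma)$, and so

$$
F(q\mathbf 1_S)=n\big[(\delta-\sigma q)^2+2\sigma-\sigma^2\big].\tag{16}
$$

For our choice of $\sigma$, this equals $2\sigma n$. Since $F(0)=n\delta^2$, we get $F(0)/F^*\ge\delta(1+q)/2>R'$. We show that the output is $0$.

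The diagonal is invariant, so $x(t)=p(t)\mathbf 1$. Whenever $p=\mu/2$,

$$
G_i=2(p-\delta)+\frac c{4p}\ge2\big(\sqrt{c/2}-\delta\big)=:\chi>0,
$$

and hence $\dot p=-\gamma\min\{p,G_i\}\le-\gamma\min\{1,\chi/q\}\,p$.

Fix $t^*\ge0$ with $\beta/(t^*+1)<\gamma\min\{1,\chi/q\}$. For large $\alpha_0$, we have $\mu(t^*)>2q$, so $p<\mu/2$ on $[0,t^*]$. At a first later time with $p=\mu/2$, we would have $\dot p<-rp=\dot\mu/2$, which is impossible. Thus all entries of an accumulation point are at most $\mu_\infty/2$, and $x^*=0$. ∎

This example satisfies $\sqrt{2\lambda/L}=1\le\underline v$. Together with Theorem 1, it gives the following result.

**Corollary 1.** *For every $\kappa\ge1$, the worst-case ratio as $\alpha_0\to\infty$ in the setting of Theorem 1(ii) equals $(1+\sqrt\kappa)/2$. For the network of [1], it lies between $\sqrt{9/8}\,(1+\sqrt\kappa)/2$ and $1.53\sqrt{1+\kappa}$.*

**Remark 3.** The factor $9/8$ is already visible in one dimension. Take $f(x)=(x-\delta)^2$ on $[0,2]$ and $\lambda=1$. The variable should be kept when $\delta>1$. By the argument above, the network of [1] with large $\alpha_0$ discards it whenever $0<\delta<\sqrt{9/8}$.

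### 6.2. Lower bound for all first-order methods

We now hide the direction $\xi$, in the manner of classical oracle lower bounds [19, 20].

**Theorem 4.** *Let $\kappa>1$ and $1\le R'<(1+\sqrt\kappa)/2$. There is $c_0>0$ such that the following holds for all large $n$. Suppose a randomized algorithm evaluates $f$ and $\nabla f$ at no more than $N$ points of $\mathcal X$ and returns $x^*\in\mathcal X$. Then, for some $f\ge0$ satisfying (3) for all $h$ with $L=2$ and $m=2/\kappa$,*
$$
\Pr\big(F(x^*)\le R'F^*\big)\le(N+1)e^{-c_0n}.
$$

*Proof.* Choose $\tau>0$ with $R'\big(2/(1+q)+2\tau q\big)<1$. Let $S$ be uniformly random of size $\lfloor n/(1+q)\rfloor$, so that $\sigma\le1/2$. Define

$$
f_0(x)=\|x-\mathbf 1\|^2,\qquad f_S(x)=f_0(x)-(1-\kappa^{-1})\big(\langle\xi,x\rangle-\tau\sqrt n\big)_+^2 .
$$

The function $f_S$ is nonnegative because $\xi\perp\mathbf 1$. It satisfies (3) because $t\mapsto t_+^2$ is convex with $2$-Lipschitz derivative.

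For $t=\langle\xi,q\mathbf 1_S\rangle\in[0,q\sqrt n/2]$, we have $(t-\tau\sqrt n)_+^2\ge t^2-\tau qn$. By (16) with $\delta=1$, the optimal value for the loss $f_S$ satisfies, for large $n$,

$$
F^*\le n\Big(\frac2{1+q}+2\tau q\Big)<\frac n{R'} .
$$

On the other hand, $f_0(x)+\|x\|_0\ge n$ for every $x$.

Fix the random choices of the algorithm and run it on $f_0$. Its queries and its answer are at most $N+1$ points that do not depend on $S$. By Proposition 1, each of them satisfies $\langle\xi,x\rangle\ge\tau\sqrt n$ with probability at most $\exp(-2\tau^2(1-\sigma)n/\kappa)\le e^{-\tau^2n/\kappa}$.

If none of them does, the run on $f_S$ is the same, and its answer has value at least $n>R'F^*$. Averaging over the random choices and then fixing $S$ proves the theorem with $c_0=\tau^2/\kappa$. ∎

## 7. Conclusions

We showed that the smoothing projection neural network of [1], started with a large smoothing parameter, is a global approximation method for (1) with ratio of order $\sqrt\kappa$. With MCP smoothing ending at the CEL0 parameter, its worst-case ratio is exactly $(1+\sqrt\kappa)/2$, and improving on this takes exponentially many evaluations on the feasible set. The upper bounds also hold for variables of both signs when the loss is strongly convex and smooth. We have not determined the exact constant for $a=1/3$, nor whether Theorem 2 holds under restricted curvature alone.

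## Appendix A. Proof of Proposition 2

Any vector $g$ is a convex combination of vectors with at most one nonzero entry and with norm $\|g\|_1$. Since $B_{x'}$ is convex, (3) gives

$$
B_{x'}(g)\le\frac L2\|g\|_1^2\qquad\text{for all }x',g\in\mathbb R^n.\tag{17}
$$

We may assume $h''\ne0$. Let $Z_1,\dots,Z_j$ be independent. Each equals $\|h''\|_1\operatorname{sign}(h_i'')$ times the $i$th unit vector with probability $|h_i''|/\|h''\|_1$. Then

$$
\tilde h=h'+\frac1j\sum_{l=1}^jZ_l=h+\sum_{l=1}^j\frac{Z_l-h''}j
$$

has mean $h$ and at most $k$ nonzero entries. By (3) and Jensen's inequality, $\mathbb EB_x(\tilde h)\ge\frac m2\|h\|^2$.

The terms of the last sum are independent and centered, and their $\ell_1$ norms are at most $2\|h''\|_1/j$. Adding them one at a time and using (17), we get $\mathbb EB_x(\tilde h)\le B_x(h)+2L\|h''\|_1^2/j$. ∎

## Appendix B. Proof of Proposition 3

(i) We have $e_z\ge\min\{1,z\}e_1$, and $e_1(u)=1$ for $u\ge a$. If $a=1/3$ and $u\le a$, then $e_1(u)=(3u+1)/2$.

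(ii) The case $u\ge1$ is trivial. Let $u=1-p\in[a,1]$. On its second branch, $\rho$ solves $(1-z)\rho^2-2\rho+c/2=0$, and hence

$$
\rho\,e_z(u)-u\phi'(u)=\rho\Big(1-\frac{cp}{2\rho}\Big)^2\ge0 .
$$

On the first branch, $p\le2/3$ and $z\le1/3$, so

$$
e_z(u)-(1+z)u\phi'(u)=\big(1-\tfrac32p\big)\big(1-\tfrac34(1+3z)p\big)\ge0 .
$$

If $a=1/3$ and $u\le a$, then $u\phi'(u)/e_z(u)=3u/(3u+z)$. This is largest at $u=1/3$, which is already covered.

(iii) For $a=0$, we have $\rho(z)=1/(1+\sqrt z)$, and the formula follows by integration.

Let $a=1/3$. The logarithmic derivative of $Q(z)/\sqrt{1+1/z}$ is $\big((1+z)^{-1}-\rho(z)\big)/(2z)$. It vanishes for $z\le1/3$, and it is nonpositive everywhere by (ii) at $u=1/3$. So this quotient is at most $Q(1/3)/2$. Substituting $\omega=\sqrt{(9\zeta-1)/8}$, we find

$$
\log Q(1/3)=\int_{1/2}^\infty\Big(\frac{8\omega+1}{8\omega^2+1}-\frac1{1+\omega}\Big)d\omega=\frac12\log6+\frac1{\sqrt8}\arctan\frac1{\sqrt2}.
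$$

Thus $Q(1/3)/2=1.522\ldots<1.53$. ∎

## Appendix C. Proof of Lemma 1

The point $p=P_{\mathcal X}(x-G)$ minimizes $\langle G,p-x\rangle+\frac12\|p-x\|^2$ on $\mathcal X$. Compare it with $x+\tau(y-x)$, where $y$ attains $\Gamma$ and $\tau\in[0,1]$. This gives $D\ge\tau\Gamma-\frac12\tau^2\|v\|^2$. Taking $\tau=0$ shows $D\ge0$, and taking $\tau=\min\{1,\eta/\|v\|^2\}$ proves (ii).

Part (i) follows from the chain rule and (4), since

$$
-\mu\,\partial_\mu E=\lambda\sum_iu_i\phi'(u_i)=\langle w,x\rangle .
$$

Since $E\ge0$ and $\int_0^\infty r\,dt<\infty$, part (i) gives $\int_0^\infty D\,dt<\infty$. The function $D$ is continuous on the compact set $\mathcal X\times[\mu_\infty,\mu(0)]$, and $(x(t),\mu(t))$ is Lipschitz. So $D(t)$ is uniformly continuous, and it tends to $0$ by Barbalat's lemma [1, Proposition 1]. Hence $D(\bar x,\mu_\infty)=0$, and (iii) follows from (ii). ∎

## Appendix D. Proof of Lemma 2

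Let $g=\nabla f(x)$, and take $T'\subseteq T$ with $|T'|\le k$. By (3),

$$
0\le f(x-g_{T'}/L)\le f(x)-\|g_{T'}\|^2/(2L).
$$

For $i\in T$, we have $-g_i\ge(1-\varepsilon)w_i\ge0$, so $g_i^2/(2L)\ge\lambda z\phi'(u_i)^2/(2c)$. Therefore

$$
\lambda\sum_{i\in T'}e_z(u_i)\le\lambda\Theta(x,\mu)+f(x)=E .\tag{18}
$$

By Proposition 3(i), $|T'|\le2E/(\lambda\min\{1,z\})<k$. Thus $T$ has no subset of size $k$, and we may take $T'=T$.

For $i\notin T$, we have $\varepsilon w_i<G_i$. Since $x_T\in\mathcal X$,

$$
\sum_{i\notin T}w_ix_i\le\frac1\varepsilon\langle G,x-x_T\rangle\le\frac\Gamma\varepsilon .\tag{19}
$$

By Proposition 3(ii) and (18), $\sum_{i\in T}w_ix_i\le\rho(z)E$. Adding (19) completes the proof. ∎

## Appendix E. Proof of Lemma 3

Let $y$ be a global minimizer of (1), so that $\|y\|_0\le s$, and let $h=y-x$. Since $w$ is $\nu$-Lipschitz,

$$
F^*\ge E(y,\mu)\ge E-\Gamma+B_x(h)-\frac\nu2\|h\|^2 .
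$$

Part (i) follows from $B_x(h)\ge0$.

Let $W$ be a set of indices on which $y$ vanishes, with $|W^c|<k$. We use $B_x(h)\ge\frac\nu mB_x(h)$ and apply Proposition 2 with $h''=-x_W$. Since $\nu\mu^2=c\lambda\le9\lambda/4$, this gives

$$
E\le F^*+\Gamma+\frac{9\kappa\lambda}{2(k-|W^c|)}\Big(\sum_{i\in W}u_i\Big)^2 .\tag{20}
$$

In (ii) and (iii), we have $\Theta(x,\mu)\le2F^*/\lambda\le2s$.

(ii) Take $W=\{i:y_i=0,\ u_i<1\}$. By (4), $|W^c|\le3s$ and $\sum_Wu_i\le2F^*/\lambda$. The last term of (20) is at most $\frac{18}{37}F^*$.

(iii) Now $z\ge2/(5\kappa)$, so Lemma 2 applies and gives $|T|\le10\kappa s$. Take $W=\{i\notin T:y_i=0,\ u_i\le1/2\}$. At most $4s$ indices have $u_i>1/2$, so $|W^c|\le15\kappa s$. By (4) and (19),

$$
\lambda\sum_{i\in W}u_i\le\sum_{i\in W}w_ix_i\le\Gamma/\varepsilon .
$$

The last term of (20) is at most $9\Gamma^2/(50\varepsilon^2\lambda s)\le\Gamma^2/(4\varepsilon^2F^*)$. ∎
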